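# Exact risk asymptotics and the price of adaptation in anisotropic functional Laplace deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a function of time and space from its noisy Laplace convolution. Over Laguerre–Sobolev balls, the known upper and lower bounds for the $L^2$-risk differ by logarithmic factors. We close this gap and determine the best adaptive risk up to a factor $1+o(1)$. One estimator attains it on every ball. When space determines the rate, this estimator is asymptotically minimax, constant included. When time determines the rate, a logarithmic loss is unavoidable. On the boundary, adaptation costs a constant factor, which equals one if and only if two variational constants satisfy an explicit inequality. There, no adaptive estimator that treats resolution levels separately is optimal. The results hold in any spatial dimension and cover kernels of non-integer order.

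**Keywords and phrases:** functional Laplace deconvolution, exact constants, adaptive estimation, Toeplitz matrices.

**AMS Subject Classification:** Primary 62G05; Secondary 62G20, 62C20.

## 1. Introduction

Suppose that we observe

$$dY(t,\mathbf x)=\Big(\int_0^t g(t-t')f(t',\mathbf x)\,dt'\Big)dt\,d\mathbf x+\varepsilon\,dW(t,\mathbf x),\qquad t>0,\ \mathbf x\in[0,1]^d,\tag{1.1}$$

where $d\ge1$, $dW$ is Gaussian white noise, and $g$ and $\varepsilon$ are known. The goal is to estimate $f$. In Dynamic Contrast Enhanced imaging, $g$ is the arterial input function and $f(\cdot,\mathbf x)$ describes how the tissue at $\mathbf x$ retains the contrast agent.

Without the spatial variable, the problem was treated by Dey et al. (1998) for exponential kernels and by Abramovich et al. (2013) for general ones. Comte et al. (2017) used Laguerre functions to reduce it to a triangular Toeplitz system. Vareschi (2015) allowed a noisy kernel and found the rates over Laguerre–Sobolev balls up to logarithmic factors.

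The closest work is Benhaddou, Pensky and Rajapakshage (2017), cited below as BPR. They introduced (1.1) for $d=2$, following the Fourier model of Benhaddou et al. (2013). Let $r$ be the order of the kernel, $s_0$ the smoothness in time (their $s_3$), and $s_1,s_2$ the smoothness in space. Put $s=\min\{s_1,s_2,s_0/(2r)\}$ and $\alpha=2s/(2s+1)$. BPR give a lower bound of order $\varepsilon^{2\alpha}$ and a thresholding estimator whose risk exceeds it by at most a power of $\log(1/\varepsilon)$. We know of no sharper bounds for this model.

Our objective is to find the risk exactly. For $d=2$, the table shows the power of $\log(1/\varepsilon)$ that multiplies $\varepsilon^{2\alpha}$. The last three columns are proved here.

| Directions attaining $s$ | BPR upper bound | Minimax risk | Best adaptive risk | Limit of adaptive/minimax |
|---|---|---|---|---|
| one spatial | $\alpha$ | $0$ | $0$ | $1$ |
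| two spatial | $\alpha+1$ | $\alpha$ | $\alpha$ | $1$ |
| time and two spatial | $\alpha+2$ | $2\alpha$ | $2\alpha$ | $1$ |
| time and one spatial | $\alpha+1$ | $\alpha$ | $\alpha$ | the constant (4.1) |
| time only | $\alpha$ | $0$ | $\alpha$ | $\infty$ |

In every row we obtain the adaptive risk with its constant, and in the first four rows the minimax risk as well. Our assumptions are also weaker. All positive smoothness indices are allowed, $r>1/2$ may be any real number, and the Laplace transform of $g$ may vanish in the open right half-plane.

The main difficulty is that the ball is diagonal in the Laguerre basis and the operator is not. We therefore work with matrix filters and compute their risk through a scaling limit, in which deconvolution becomes fractional integration in the Laguerre index.

Several tools are borrowed. Gaussian least favourable priors go back to Pinsker (1980), and Matsuda (2022) gives a vector-valued version. For the duality between such priors and non-diagonal linear estimators, see Pilz (1986) and Juditsky and Nemirovski (2018). Logarithms caused by equal smoothness indices are familiar from tensor product models (Lin, 2000). The two-point obstruction to adaptation is due to Lepski (1990) and Brown and Low (1996). Klemelä and Tsybakov (2001) relate sharp adaptive constants to optimal recovery. Tsybakov (2000) and Cavalier et al. (2004) study the cost of adaptation under $L^2$-loss in diagonal, severely ill-posed problems. Cai (2008) shows that adaptation can require pooling of coefficients. We split the data by added noise as in Nemirovski (2000).

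Section 2 defines the estimator. Sections 3 and 4 state the lower and upper bounds, and Section 5 works out two examples. Section 6 contains the proofs, and Section 7 establishes the facts about Toeplitz matrices that they use.

## 2. Estimation algorithm

We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Sequences in $\ell^2$ are indexed by $l\ge0$, and $\Pi_n$ keeps the coordinates $l<n$. The restriction of a vector $x$ to an index set $U$, extended by zero when needed, is $x_U$. For a power series $a(z)$, let $T(a)$ be the lower triangular Toeplitz matrix of its coefficients. Throughout,

$$\tau=\log(1/\varepsilon),\qquad \Omega=\tau^{d+1}.$$

Let $\mathcal Lg$ be the Laplace transform of $g$.

**Assumption A1.** $g\in L^1(0,\infty)$, and for some $r>1/2$ and $B\ne0$ one has $p^r\mathcal Lg(p)\to B$ as $|p|\to\infty$, $\operatorname{Re}p\ge0$.

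**Assumption A2.** $\mathcal Lg$ has no zeros on the imaginary axis.

The assumptions of BPR imply these, since they give $p^r\mathcal Lg=g^{(r-1)}(0)+\mathcal Lg^{(r)}$ with $g^{(r)}\in L^1$. The gamma kernels $t^{r-1}e^{-ct}$, $c>0$, qualify for every real $r>1/2$.

Take a periodized orthonormal wavelet basis of $L^2[0,1]$, counting the constant function in level $0$. In its $d$-fold tensor product, level $j\in\mathbb N_0^d$ has $N_j=\prod_i\max(2,2^{j_i})$ elements, indexed by $k$. Put $|j|=\sum_i j_i$. Multiplying by the Laguerre functions $\varphi_l(t)=e^{-t/2}L_l(t)$ gives an orthonormal basis. We identify $f$ with its coefficients $\theta=(\theta_{jkl})$ and write $\theta_{jk}=(\theta_{jkl})_{l\ge0}$.

Section 7 shows that (1.1) is equivalent to

$$y_{jk}=G\theta_{jk}+\varepsilon\xi_{jk},\qquad G=T\big((1-z)^rv(z)\big),\tag{2.1}$$

with independent standard normal $\xi_{jkl}$. Here $v$ is analytic in the unit disc, continuous and zero-free on its closure, and $v(1)=B$. Moreover,

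$$\|\Pi_nG^{-1}\|_F^2\le Cn^{2r}.\tag{2.2}$$

The inverse is defined coordinatewise because $G$ is triangular. Let $\Sigma$ be the covariance of the array $(G^{-1}\xi_{jk})$, and $\Sigma_U$ its submatrix on $U$.

Call $\mathbf s=(s_0,\dots,s_d,\gamma,\beta)$ *admissible* if $s_1,\dots,s_d>0$ and either $\gamma=\beta=0<s_0$, or $\gamma,\beta>0$ and $s_0\ge0$. Define

$$a_j=2^{j_1s_1+\dots+j_ds_d},\quad b_l=(l\vee1)^{s_0}e^{\gamma l^\beta},\quad w_{jl}=a_jb_l,\quad D=\operatorname{diag}(b_l).$$

For $u>0$, let $F_{\mathbf s}(u)$ be the operator on $\ell^2$ that attains

$$\Phi(u)=\min\big\{\|F\|_F^2:\ \|x-FGx\|\le u\|Dx\|\text{ for all finitely supported }x\big\}.\tag{2.3}$$

The feasible set is closed and convex. It contains $\Pi_nG^{-1}$ for $n=\#\{l:ub_l<1\}$. Hence the minimizer exists, is unique, and vanishes for $u\ge1$. The constraint extends by continuity to all $x$ with $\|Dx\|<\infty$.

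The estimator is built in four steps.

**Splitting.** Draw an independent standard Gaussian array $\xi^*$, and put $y'=y+\varepsilon\tau^{-1/8}\xi^*$ and $y''=y-\varepsilon\tau^{1/8}\xi^*$. These arrays are independent, with noise variances $\varepsilon_1^2=\varepsilon^2(1+\tau^{-1/4})$ and $\varepsilon^2(1+\tau^{1/4})$. Let $Z'_{jk}=G^{-1}y'_{jk}$ and $Z''_{jk}=G^{-1}y''_{jk}$.

**Testing.** Define

$$H(V)=\{(j,k,l):2^{|j|}(l+1)^{2r}\le V\},\qquad \mathcal V=\{1,2,4,\dots\}\cap[1,\varepsilon^{-2}].$$

For $V\in\mathcal V$, let $U=U(V)=H(V)\setminus H(V/\Omega)$ and

$$q_V(x)=x_U^T(\Sigma_U+V\tau^{-1/4}I)^{-1}x_U,\qquad M_V=\Sigma_U(\Sigma_U+V\tau^{-1/4}I)^{-1}.$$

Let $\hat V$ be the largest $V\in\mathcal V$ such that

$$\varepsilon_1^{-2}q_V(Z')-\operatorname{tr}M_V>2\log V+\tau^{7/8},\tag{2.4}$$

with $\hat V=1$ if there is none.

**Candidates.** Let $\mathcal G=\{i\tau^{-2}:i\in\mathbb N_0,\ i\le\tau^3\}$. The candidates of *size* $V\in\mathcal V$ are the projection estimator $Z'_{H(V)}$ and the filtered arrays

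$$\big(\Pi_nF_{\mathbf s'}(\mu'a'_j)\,y'_{jk}\big)_{j,k},\qquad n=\lfloor V^{1/(2r)}\rfloor.\tag{2.5}$$

Here $\mathbf s'$ is admissible with coordinates in $\mathcal G$, primes mark its weights, and $\mu'=\varepsilon^t$ with $t\in\mathcal G$. Denote all the candidates by $\vartheta_\nu$ and their sizes by $V_\nu$. There are at most $\tau^C$ of them, and each has finite support.

**Selection.** Put

$$\operatorname{pen}_\nu=\begin{cases}\varepsilon^2V_\nu\tau^{1/2},&V_\nu\le\Omega^2\hat V,\\ \varepsilon^2V_\nu\tau^2,&V_\nu>\Omega^2\hat V.\end{cases}$$

Let $\hat\nu$ minimize $\|\vartheta_\nu\|^2-2\langle\vartheta_\nu,Z''\rangle+\operatorname{pen}_\nu$. The estimator $\hat f$ has coefficients $\mathbb E[\vartheta_{\hat\nu}\mid y]$, so it is not randomized.

The procedure uses only the data, $g$ and $\varepsilon$. Through $\hat V$, a signal detected at one spatial level lowers the penalty for fine temporal resolution at every level.

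## 3. Minimax lower bounds for the risk

The Laguerre–Sobolev ball of BPR, the maximal risk and the minimax risk are

$$\mathcal B=\Big\{f:\sum_{j,k,l}w_{jl}^2\theta_{jkl}^2\le A^2\Big\},\qquad R_\varepsilon(\tilde f)=\sup_{f\in\mathcal B}\mathbb E_f\|\tilde f-f\|^2,\qquad R^*_\varepsilon=\inf_{\tilde f}R_\varepsilon(\tilde f).$$

Limits are taken as $\varepsilon\to0$, with admissible $\mathbf s$ and $A>0$ fixed. Let $s=\min\{s_1,\dots,s_d,s_0/(2r)\}$, omitting the last entry if $\gamma>0$. Put

$$\alpha=\frac{2s}{2s+1},\quad m=\#\{i\ge1:s_i=s\},\quad V_\varepsilon=\varepsilon^{-2/(2s+1)},\quad \Delta=\varepsilon^{2\alpha}=\varepsilon^2V_\varepsilon=V_\varepsilon^{-2s}.$$

We distinguish three zones:

- the *spatial zone*, where $\gamma>0$ or $s_0>2rs$;
- the *critical zone*, where $\gamma=0$, $s_0=2rs$ and $m\ge1$;
- the *temporal zone*, where $\gamma=0$, $s_0=2rs$ and $m=0$.

The first benchmark is

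$$P_\varepsilon=\inf_{\mu>0}\{A^2\mu^2+\varepsilon^2\Psi(\mu)\},\qquad \Psi(\mu)=\sum_jN_j\Phi(\mu a_j).\tag{3.1}$$

To evaluate it, call a finite family $(e_i)$ *Bessel* if $\|\sum c_ie_i\|^2\le\sum c_i^2$ for all real $c_i$. Such a family satisfies $\sum\|Fe_i\|^2\le\|F\|_F^2$ for every operator $F$. For $h\in C_c^\infty(0,\infty)$, let $|h|_r^2=(2\pi)^{-1}\int_{\mathbb R}|\omega|^{2r}|\mathcal Lh(i\omega)|^2d\omega$. This equals $\|h^{(r)}\|^2$ for integer $r$. For $s_0>0$, define

$$\lambda=\sup_{|h|_r\le1}\big(\|h\|^2-\|t^{s_0}h\|^2\big),\qquad \phi=\sup_{(h_i)}\sum_i\big(\|h_i\|-\|t^{s_0}h_i\|\big)_+^2,\tag{3.2}$$

where $(h_i)$ ranges over the Bessel families for $|\cdot|_r$. These constants depend only on $r$ and $s_0$. Section 7 shows that they are positive and finite. Finally, put

$$\varkappa=\prod_{i\ge1:\,s_i>s}\Big(2+\frac1{2^{s_i/s-1}-1}\Big),\qquad \mathcal R(\sigma)=\min_{V>0}\{A^2V^{-2s}+\sigma V\}=\frac{A^{2(1-\alpha)}\sigma^\alpha}{\alpha^\alpha(1-\alpha)^{1-\alpha}}.$$

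If level $0$ has one element per direction, as in the indexing of BPR, the leading $2$ in each factor of $\varkappa$ becomes $1$. The theorems are otherwise unchanged.

**Lemma 1.** *In the spatial zone, $P_\varepsilon\asymp(\varepsilon^2\tau^{m-1})^\alpha$. In the other two zones,*

$$P_\varepsilon\sim\mathcal R\Big(\frac{\phi\varkappa}{B^2m!}\,\varepsilon^2(\log_2V_\varepsilon)^m\Big).$$

The second benchmark is $Q_\varepsilon=0$ in the spatial zone, and otherwise

$$Q_\varepsilon=\mathcal R\big(2\lambda B^{-2}\varepsilon^2\log V_\varepsilon\big).\tag{3.3}$$

It applies to estimators whose risk at $f=0$ satisfies

$$\mathbb E_0\|\tilde f\|^2=O(\varepsilon^{2-\eta})\quad\text{for every }\eta>0.\tag{3.4}$$

Every ball contains $0$, and $\alpha$ can be arbitrarily close to $1$. So (3.4) holds for any estimator that is minimax within logarithmic factors on all balls, including that of BPR.

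Call an estimator *levelwise* if, for every $j$, its coefficients at level $j$ depend only on the data at level $j$. Term-by-term thresholding and block shrinkage within levels are examples.

**Theorem 1.** *Let A1 and A2 hold.*

*(i) In the spatial and critical zones, $R^*_\varepsilon\ge(1+o(1))P_\varepsilon$. In the temporal zone, $R^*_\varepsilon\ge c\Delta$ for some $c>0$ and all small $\varepsilon$.*

*(ii) In every zone, an estimator satisfying (3.4) has*

$$R_\varepsilon(\tilde f)\ge(1+o(1))\max(P_\varepsilon,Q_\varepsilon).$$

*(iii) In the critical zone, a levelwise estimator satisfying (3.4) has*

$$R_\varepsilon(\tilde f)\ge(1+o(1))\big(P_\varepsilon^{1/\alpha}+Q_\varepsilon^{1/\alpha}\big)^\alpha.$$

## 4. Upper bounds for the risk

Two lemmas describe the testing and selection steps. In both, $\eta\in(0,1)$ is fixed, $\varepsilon$ is small enough, and the bounds are uniform over $f\in\mathcal B$.

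**Lemma 2.** *One has $\mathbb E\hat V\le2\Omega V_\varepsilon$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C\tau^{7/8}$ such that*

$$(1-\eta)q_V(\theta)\le\varepsilon_1^2(2\log V+\Xi)\quad\text{for all }V\in\mathcal V\text{ with }V>\hat V.$$

**Lemma 3.** *One has*

$$(1-\eta)\,\mathbb E\|\hat f-f\|^2\le\mathbb E\min_\nu\big\{(1+\eta)\|\vartheta_\nu-\theta\|^2+2\operatorname{pen}_\nu\big\}+o(\Delta).$$

They lead to the main result.

**Theorem 2.** *Let A1 and A2 hold. For every admissible $\mathbf s$ and every $A>0$, one has $R^*_\varepsilon\le P_\varepsilon$ and*

$$R_\varepsilon(\hat f)=(1+o(1))\max(P_\varepsilon,Q_\varepsilon).$$

*The estimator $\hat f$ satisfies (3.4).*

Thus, on every ball, $\hat f$ has asymptotically the smallest maximal risk among all estimators satisfying (3.4). Combining the two theorems with Lemma 1 gives the price of adaptation.

**Corollary.** *(a) In the spatial zone, and in the critical zone with $m\ge2$, one has $R_\varepsilon(\hat f)\sim R^*_\varepsilon\sim P_\varepsilon$.*

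*(b) In the critical zone with $m=1$, one has $R^*_\varepsilon\sim P_\varepsilon$ and*

$$\lim_{\varepsilon\to0}\frac{R_\varepsilon(\hat f)}{R^*_\varepsilon}=\max\Big\{1,\frac{2\lambda\log2}{\phi\varkappa}\Big\}^\alpha.\tag{4.1}$$

*Here every levelwise estimator satisfying (3.4) has $\liminf R_\varepsilon(\tilde f)/R_\varepsilon(\hat f)>1$.*

*(c) In the temporal zone, $R^*_\varepsilon\asymp\Delta$ and $R_\varepsilon(\hat f)\sim Q_\varepsilon\asymp\Delta\tau^\alpha$.*

Outside the spatial zone, these constants depend on $g$ only through $r$ and $B$. In the spatial zone, the risk is given by the variational formula (3.1). We do not identify the non-adaptive constant in (c). The tuning of $\hat f$ is asymptotic, and we make no claim about its finite-sample performance.

## 5. Examples

**A closed-form constant.** Let $r=s_0=1$, $\gamma=0$ and $s_1,\dots,s_d>1/2$. The lowest Dirichlet eigenvalue of $-\frac19\frac{d^2}{dt^2}+t^2$ on the half-line is $1$, with eigenfunction $te^{-3t^2/2}$. Hence $\lambda=1/9$, and the best adaptive risk is equivalent to

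$$\frac{2\sqrt2}{3}\,\frac{A}{|B|}\,\varepsilon\sqrt{\log(1/\varepsilon)}.$$

**Both cases of (4.1) occur.** Let $d=2$, $r=1$, $\gamma=0$, $s_0=1/2$ and $s_1=1/4<s_2$. The normalized test function $te^{-2t}$ gives $\lambda\ge1/16$, and (7.2) below gives $\phi\le1/30$. So $2\lambda\log2/\phi>5/2$. Meanwhile $\varkappa=2+(2^{4s_2-1}-1)^{-1}$ decreases from $\infty$ as $s_2$ grows, and equals $7/3$ at $s_2=3/4$.

There is therefore a threshold $s_2^*\in(1/4,3/4)$ such that an estimator satisfying (3.4) can attain the minimax constant if and only if $s_2\le s_2^*$. The rate of convergence does not depend on $s_2$.

## 6. Proofs

We fix a small $\eta>0$ and let it tend to $0$ after $\varepsilon$. Constants $c,C$ may depend on $g,d,\mathbf s,A,\eta$. The constant in $O(\eta)$ does not depend on $\eta$. We use Lemma 1 of Laurent and Massart (2000): for independent standard normal $\zeta_i$, numbers $c_i\ge0$ and $x>0$,

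$$\mathbb P\Big(\sum c_i(\zeta_i^2-1)>2\big(x\textstyle\sum c_i^2\big)^{1/2}+2x\max c_i\Big)\le e^{-x}.\tag{6.1}$$

There is an $\bar s$ with $b_l\ge c(l+1)^{2r\bar s}$, where $\bar s>s$ in the spatial zone and $\bar s=s$ otherwise. Using (2.2) and the feasible point $\Pi_nG^{-1}$ in (2.3), and then the definition of $\mathcal B$, we get

$$\Phi(u)\le Cu^{-1/\bar s},\qquad \sup_{\theta\in\mathcal B}\|\theta-\theta_{H(V)}\|^2\le CV^{-2s}.\tag{6.2}$$

### 6.1. Proof of the lower bounds for the risk

For a finitely supported covariance matrix $S$, let $\operatorname{br}(S)$ be the Bayes risk for estimating $x\sim N(0,S)$ from $Gx+\xi$. The posterior mean is linear, so

$$\operatorname{br}(S)=\min_F\big\{\|F\|_F^2+\operatorname{tr}[(I-FG)S(I-FG)^T]\big\}.\tag{6.3}$$

In particular, $\operatorname{br}$ is concave.

**Lemma 4.** *For $u>0$,*

$$\Phi(u)=\sup_{(x_i)}\sum_i(\|x_i\|-u\|Dx_i\|)_+^2=\sup_S\{\operatorname{br}(S)-u^2\operatorname{tr}(DSD)\},$$

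*where the $x_i$ are finitely supported and $(Gx_i)$ is Bessel.*

**Proof.** Call the two suprema $\Phi_1$ and $\Phi_2$. A feasible $F$ satisfies $\|x_i\|-u\|Dx_i\|\le\|FGx_i\|$, so $\Phi_1\le\Phi(u)$.

Write $S=XX^T$ with linearly independent columns, and diagonalize $X^TG^TGX$. This gives $S=\sum t_ix_ix_i^T$ with $(Gx_i)$ orthonormal. The coefficients of $x$ along the $x_i$ are independent a posteriori, so $\operatorname{br}(S)=\sum\|x_i\|^2t_i/(1+t_i)$. For $a,b\ge0$ we have $\sup_{t\ge0}\{a^2t/(1+t)-b^2t\}=(a-b)_+^2$. Hence $\Phi_2\le\Phi_1$.

Let $\mathcal J(F,S)$ be the expression in braces in (6.3) minus $u^2\operatorname{tr}(DSD)$. It is continuous and convex in $F$, and affine in $S$. The covariances supported on $l<n$ with trace at most $n$ form a compact convex set. Sion's (1958) minimax theorem therefore gives $F_n$ with $\mathcal J(F_n,S)\le\Phi_2+1/n$ on this set.

Taking $S=0$ shows that $(F_n)$ is bounded in Hilbert–Schmidt norm. A weak limit point $F$ satisfies $\mathcal J(F,S)\le\Phi_2$ for all $S$. Now $S=txx^T$ with $t\to\infty$ shows that $F$ is feasible, and $S=0$ gives $\Phi(u)\le\Phi_2$. ∎

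**Proof of Lemma 1.** Put $\psi(x)=\Phi(x^{-s})/x$. Then $\psi=0$ on $(0,1]$, and $\psi(x)\le Cx^{s/\bar s-1}$ by (6.2). Lemma 4, applied to one vector supported at $l=0$, gives $\psi\ge c$ on $[2,4]$.

Write $j=(j',j'')$, where $j'$ collects the $m$ directions with $s_i=s$. Factor $N_j$ and $a_j$ accordingly. Then

$$\Psi(V^{-s})=V\sum_{j''}\frac{N_{j''}}{a_{j''}^{1/s}}\sum_{j'}\frac{N_{j'}}{2^{|j'|}}\,\psi\Big(\frac{V}{2^{|j'|}a_{j''}^{1/s}}\Big).\tag{6.4}$$

The outer weights sum to $\varkappa$. The inner weights lie in $[1,2^m]$, and equal $1$ unless $j'$ has a zero coordinate. For $m\ge1$, there are $\binom{n+m-1}{m-1}$ indices with $|j'|=n$.

In the spatial zone, the decay of $\psi$ bounds the inner sum by $C\log^{m-1}V$ for large $V$. The terms with $j''=0$ and $V2^{-|j'|}\in[2,4]$ give a matching lower bound. Thus $\Psi(V^{-s})\asymp V\log^{m-1}V$.

In the other zones, $\psi$ is bounded and tends to $\phi B^{-2}$ by Lemma 6(b). For fixed $j''$, the inner sum is then equivalent to $\phi B^{-2}(\log_2V)^m/m!$. It is at most $C\log^mV$ uniformly in $j''$. Dominated convergence gives

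$$\Psi(V^{-s})\sim\phi\varkappa B^{-2}V(\log_2V)^m/m!.\tag{6.5}$$

In all cases $P_\varepsilon\le C\Delta\tau^d$. If $\mu=V^{-s}$ with $V\notin[V_\varepsilon^{1-\eta},V_\varepsilon^{1+\eta}]$, one of the two terms in (3.1) exceeds $\Delta$ by a power of $1/\varepsilon$. Hence only $\log V\sim\log V_\varepsilon$ matters in the infimum, and the lemma follows. ∎

**Proof of Theorem 1.** *Gaussian priors.* Consider the spatial and critical zones. Let $\Psi^\circ$ be the part of $\Psi$ coming from levels with $N_j\ge\tau^2$. At $\mu=V^{-s}$, the omitted part is at most $C\tau^3V^{s/\bar s}$ in the spatial zone. By (6.4), it is at most $CV(\log\tau)^m$ in the critical zone. So $\Psi^\circ\sim\Psi$ uniformly over $V\ge V_\varepsilon^{1/2}$. For smaller $V$, we have $A^2\mu^2>P_\varepsilon$. Replacing $\Psi$ by $\Psi^\circ$ therefore changes $P_\varepsilon$ by a factor $1+o(1)$.

On finitely many of the retained levels, take independent $\theta_{jk}\sim N(0,\varepsilon^2S_j)$. Set all other coefficients to zero. The Bayes risk and the mean of $X=\sum w_{jl}^2\theta_{jkl}^2$ are

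$$\mathsf r=\varepsilon^2\sum_jN_j\operatorname{br}(S_j),\qquad \mathsf e=\varepsilon^2\sum_jN_ja_j^2\operatorname{tr}(DS_jD).$$

The function $\bar{\mathsf r}(t)=\sup\{\mathsf r:\mathsf e\le t\}$ is concave, nondecreasing and at most $t$. Let $\mu^2$ be a supergradient at $t_0=(1-\eta)A^2$. By Lemma 4,

$$\bar{\mathsf r}(t_0)\ge\mu^2t_0+\sup(\mathsf r-\mu^2\mathsf e)=\mu^2t_0+\varepsilon^2\Psi^\circ(\mu).$$

Here $\mu>0$, since otherwise the supremum would be infinite. For small $\varepsilon$, we can thus choose a prior with $\mathsf e\le t_0$ and $\mathsf r\ge(1-2\eta)P_\varepsilon$.

Under this prior $X=\sum c_i\zeta_i^2$, where $\sum c_i\le t_0$ and each weight occurs at least $\tau^2$ times. So $\max c_i\le A^2\tau^{-2}$, and (6.1) gives $\mathbb P(X>A^2)\le e^{-c\tau^2}$. By projection, we may assume $\|\tilde f\|\le A$. Its loss is then at most $2A^2+2X$, and $\mathbb EX^2\le3A^4$. The Cauchy–Schwarz inequality yields

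$$\mathsf r\le R_\varepsilon(\tilde f)+Ce^{-c\tau^2/2}.$$

This proves the first part of (i), and (ii) in the spatial zone.

*Two hypotheses.* Consider the critical and temporal zones. Choose $h\in C_c^\infty(0,\infty)$ with $|h|_r=1$ and $\|h\|^2-\|t^{s_0}h\|^2\ge(1-\eta)\lambda$. For $\delta\to0$, define $L$ by

$$\delta^2B^{-2}L^{2r+2s_0}\|t^{s_0}h\|^2=(1-\eta)A^2.$$

Put $\theta_{0kl}=\delta|B|^{-1}L^{r-1/2}h(l/L)$ for one $k$, with all other coefficients zero. By Lemma 6(a), $\theta\in\mathcal B$ for small $\delta$, and $\|G\theta_{0k}\|\sim\delta$. With $V=L^{2r}$, we also have

$$\|\theta\|^2\sim\delta^2B^{-2}V\|h\|^2\ge(1-\eta)\big(\lambda B^{-2}\delta^2V+A^2V^{-2s}\big)\ge(1-\eta)\mathcal R(\lambda B^{-2}\delta^2).$$

For $\delta=\varepsilon$, the sum of the errors of any test of $0$ against $\theta$ stays bounded away from zero. So $R_\varepsilon^*\ge c\|\theta\|^2\ge c\Delta$, which completes (i).

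Now take $\delta^2=2(1-\eta)\varepsilon^2\log V_\varepsilon$. Then $\|\theta\|^2\ge(1-O(\eta))Q_\varepsilon\ge\Delta$. By (3.4) and Markov's inequality, the event $E=\{\|\tilde f\|>\eta\|\theta\|\}$ has $\mathbb P_0(E)\le V_\varepsilon^{-1+o(1)}$. The Neyman–Pearson lemma gives, with $\zeta$ standard normal,

$$\mathbb P_\theta(E)\le\mathbb P\Big(\zeta>\big(1-\sqrt{1-\eta}-o(1)\big)\sqrt{2\log V_\varepsilon}\Big)\to0.$$

Off $E$, the loss is at least $(1-\eta)^2\|\theta\|^2$. Hence $R_\varepsilon(\tilde f)\ge(1+o(1))Q_\varepsilon$. Together with (i), and with $P_\varepsilon=o(Q_\varepsilon)$ in the temporal zone, this proves (ii).

*Levelwise estimators.* Fix $t\in(0,1)$. Apply the two-hypothesis bound, with squared radius $tA^2$, to the level $0$ part of $\tilde f$. Apply the Gaussian prior bound, with squared radius $(1-t)A^2$, to the remaining part. The two unfavourable signals have disjoint levels, so their sum lies in $\mathcal B$. Their risks add because $\tilde f$ is levelwise. By Lemma 1,

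$$R_\varepsilon(\tilde f)\ge(1+o(1))\big\{t^{1-\alpha}Q_\varepsilon+(1-t)^{1-\alpha}P_\varepsilon\big\}.$$

The ratio $Q_\varepsilon/P_\varepsilon$ converges, and maximizing over $t$ gives (iii). ∎

### 6.2. Proof of the upper bounds for the risk

The matrix $\Sigma$ is block diagonal in $(j,k)$. By (2.2), a block of $\Sigma_{H(V)}$ at level $j$ has trace at most $CV2^{-|j|}$. Since $N_j\le2^{|j|+d}$, every $U\subset H(V)$ with $V\ge1$ satisfies

$$\|\Sigma_U\|\le\|\Sigma_U\|_F\le CV,\qquad \operatorname{tr}\Sigma_U\le CV\log^d(2V).\tag{6.6}$$

The bound $\|\Sigma_U\|\le CV$ needs only that $(l+1)^{2r}\le V$ on $U$.

**Proof of Lemma 2.** We have $\|M_V\|\le1$, and $\|M_V\|_F\le C\tau^{1/4}$ by (6.6). Put $\kappa_V=\varepsilon_1^{-2}q_V(\theta)$. The left side of (2.4) equals

$$\kappa_V+2\sqrt{\kappa_V}\,\zeta_V+\chi_V.$$

Here $\zeta_V$ is centred Gaussian with variance at most $1$, and $\chi_V$ has the law of $\xi^TM_V\xi-\operatorname{tr}M_V$.

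If $V>\Omega V_\varepsilon$, then (6.2) gives

$$\kappa_V\le C\varepsilon^{-2}\tau^{1/4}V^{-1}(V/\Omega)^{-2s}\le C\tau^{1/4}/\Omega\le1.$$

Apply (6.1) and the Gaussian tail bound with $x=\log V\le2\tau$. With probability at least $1-2/V$, the statistic is at most $2\log V+C\tau^{3/4}$, so that (2.4) fails. Thus $\mathbb E\hat V\le\Omega V_\varepsilon+2|\mathcal V|\le2\Omega V_\varepsilon$.

For every $V$, the statistic is at least $(1-\eta)\kappa_V-\zeta_V^2/\eta-|\chi_V|$. So the second claim holds with

$$\Xi=\tau^{7/8}+\max_{V\in\mathcal V}\big(\zeta_V^2/\eta+|\chi_V|\big).$$

There are $O(\tau)$ terms in the maximum, each with second moment $O(\tau^{1/2})$. Its mean is therefore $O(\tau^{3/4})$. ∎

**Proof of Lemma 3.** Condition on $y'$, which fixes the candidates and penalties. Let $\nu_0$ attain the minimum in the lemma. The variable $\langle\vartheta_\nu-\vartheta_{\nu_0},Z''-\theta\rangle$ is centred Gaussian, with variance at most $C\varepsilon^2\tau^{1/4}(V_\nu+V_{\nu_0})\|\vartheta_\nu-\vartheta_{\nu_0}\|^2$. So there are standard normal $\zeta_\nu$ with

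$$2\langle\vartheta_\nu-\vartheta_{\nu_0},Z''-\theta\rangle\le\eta\|\vartheta_\nu-\theta\|^2+\eta\|\vartheta_{\nu_0}-\theta\|^2+C\varepsilon^2\tau^{1/4}(V_\nu+V_{\nu_0})\zeta_\nu^2.$$

The definition of $\hat\nu$ now gives

$$(1-\eta)\|\vartheta_{\hat\nu}-\theta\|^2\le(1+\eta)\|\vartheta_{\nu_0}-\theta\|^2+2\operatorname{pen}_{\nu_0}+\sum_\nu\sum_{\nu'\in\{\nu,\nu_0\}}\big(C\varepsilon^2\tau^{1/4}V_{\nu'}\zeta_\nu^2-\operatorname{pen}_{\nu'}\big)_+.$$

Recall that $\mathbb E(\zeta^2-x)_+\le2e^{-x/2}$. A term with $V_{\nu'}\le\Omega^2\hat V$ has conditional mean at most $C\varepsilon^2\tau^{1/4}\Omega^2\hat Ve^{-c\tau^{1/4}}$. Any other term has conditional mean at most $C\tau^{1/4}e^{-c\tau^{7/4}}$, because $\varepsilon^2V_{\nu'}\le1$.

There are at most $\tau^C$ terms. For small $\varepsilon$, their conditional means sum to at most $\varepsilon^2\hat V/\Omega^2$. By Lemma 2, this has expectation at most $2\Delta/\Omega$. Jensen's inequality passes from $\vartheta_{\hat\nu}$ to $\hat f$. ∎

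**Proof of Theorem 2.** By (2.3), the estimator $(F_{\mathbf s}(\mu a_j)y_{jk})$ has squared bias at most $A^2\mu^2$ and variance $\varepsilon^2\Psi(\mu)$. Hence $R^*_\varepsilon\le P_\varepsilon$.

It remains to prove the upper bound for $\hat f$. That bound, holding on all balls, implies (3.4), and Theorem 1(ii) then gives equality.

*Step 1: a good filter on the grid.* Choose $\mu$ attaining (3.1) within a factor $1+\eta$. By the proof of Lemma 1, $\mu=\varepsilon^{\alpha+o(1)}\ge\varepsilon$. Choose a grid value $\mu'\in[(1+\eta)\mu,(1+2\eta)\mu]$. Round each coordinate of $\mathbf s$ down to $\mathcal G$ to obtain $\mathbf s'$. Then $w'\le w$, and for any fixed $C_0$,

$$w'_{jl}\ge(1-o(1))\min(w_{jl},\varepsilon^{-C_0})\quad\text{uniformly in }j,l.\tag{6.7}$$

Indeed, if $\gamma=0$ or $l\le\tau^{2/\beta}$, then $\log w'_{jl}\ge(1-C\tau^{-2}\log\tau)\log w_{jl}$. In the remaining case, $\log w'_{jl}\ge c\tau^2$.

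Let $F=F_{\mathbf s}(\mu a_j)$. By (6.2), $\|I-FG\|\le\varepsilon^{-C_1}$ for some $C_1$ independent of $j$. Take $C_0=C_1+2$. Split a finitely supported $x$ as $x_1+x_2$, where $x_1$ carries the coordinates with $w_{jl}\le\varepsilon^{-C_0}$. By (6.7),

$$\|x-FGx\|\le\mu a_j\|Dx_1\|+\varepsilon^{-C_1}\|x_2\|\le(1+o(1))(\mu+\varepsilon^2)a'_j\|D'x\|\le\mu'a'_j\|D'x\|.$$

So $F$ is feasible for the rounded problem, and

$$\|F_{\mathbf s'}(\mu'a'_j)\|_F^2\le\Phi(\mu a_j)\le\Phi(\mu).\tag{6.8}$$

Let $\vartheta^V$ be the candidate (2.5) with parameters $\mathbf s',\mu',V$. Adding its bias, variance and truncation error gives

$$\mathbb E\|\vartheta^V-\theta\|^2\le A^2\mu'^2+\varepsilon_1^2\Psi(\mu)+A^2b_n^{-2}\le(1+O(\eta))P_\varepsilon+CV^{-2\bar s}.\tag{6.9}$$

*Step 2: the spatial zone.* Take $V\in\mathcal V$ with $V\asymp V_\varepsilon\tau^{-3}$. The penalty is $o(\Delta)$. So is $V^{-2\bar s}$, because $\bar s>s$. Lemma 3 and (6.9) prove the theorem in this zone.

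From now on, $\gamma=0$ and $s_0=2rs$. Let $V_*$ attain the minimum defining $Q_\varepsilon$, so that

$$Q_\varepsilon=A^2V_*^{-2s}+2\lambda B^{-2}\varepsilon^2V_*\log V_\varepsilon,\qquad V_*\asymp V_\varepsilon\tau^{-1/(2s+1)}.$$

Both terms are of order $Q_\varepsilon$. Choose $V^\circ\in\mathcal V$ with $V^\circ\asymp V_*\tau^{1/8}$, and put $H_0=H(V^\circ/\Omega)$. For small $\varepsilon$, we have $V_\varepsilon/\Omega<V^\circ\le\Omega V_\varepsilon$.

*Step 3: the test controls the bias.* We claim that every $\theta\in\mathcal B$ satisfies

$$\|\theta-\theta_{H_0}\|^2\le A^2V_*^{-2s}+(\lambda B^{-2}+2\eta)V_*\,q_{V^\circ}(\theta).\tag{6.10}$$

The form $q_{V^\circ}$ is a sum over the blocks $(j,k)$. Fix a block, write $x=\theta_{jk}$, and let $q$ be its contribution. Let $n_0$ be the number of its indices in $H_0$, and let $U$ be its part of $U(V^\circ)$. It suffices to show that

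$$\mathcal E:=\sum_{l\ge n_0}(1-V_*^{-2s}w_{jl}^2)x_l^2\le(\lambda B^{-2}+2\eta)V_*q.$$

Put $L=(2^{-|j|}V_*)^{1/(2r)}$. Since $a_j\ge2^{s|j|}$, we have $V_*^{-s}w_{jl}\ge((l\vee1)/L)^{s_0}$. Thus $\mathcal E\le0$ if $L\le1$. Otherwise, with $K$ from Lemma 6(c),

$$\mathcal E\le\sum_{n_0\le l<KL}\big(1-(l/L)^{2s_0}\big)x_l^2.$$

All indices in this sum belong to $U$, because $2^{|j|}(l+1)^{2r}\le(2K)^{2r}V_*\le V^\circ$.

Set $\sigma=V^\circ\tau^{-1/4}$, $\tilde x=(\Sigma_U+\sigma I)^{-1}x_U$ and $e=(G^{-1})^T\tilde x$. Then

$$x_U=(G^{-1}e)_U+\sigma\tilde x,\qquad q=\|e\|^2+\sigma\|\tilde x\|^2.$$

Compare the vectors $(x_l\mathbf 1_{n_0\le l<KL})$ and $((G^{-1}e)_l\mathbf 1_{l<KL})$. By (2.2), their difference has norm at most $(Cn_0^r+\sqrt\sigma)\sqrt q=o(\sqrt{V_*})\sqrt q$. The second vector has norm at most $C\sqrt{V_*q}$. The coefficients $1-(l/L)^{2s_0}$ are bounded for $l<KL$, so we may substitute the second vector for the first at a cost $o(V_*)q$. Lemma 6(c) now gives

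$$\mathcal E\le\big\{(\lambda B^{-2}+\eta)L^{2r}+C+o(V_*)\big\}q,$$

uniformly in the block. Since $L^{2r}\le V_*$, this proves (6.10).

*Step 4: small $\hat V$.* On the event $E=\{\hat V\le V_\varepsilon/\Omega\}$, use the candidate $Z'_{H(\hat V)}$. Its penalty is $o(\Delta)$, and its loss is at most

$$\|(Z'-\theta)_{H(V_\varepsilon/\Omega)}\|^2+\|\theta_{H_0\setminus H(\hat V)}\|^2+\|\theta-\theta_{H_0}\|^2.$$

By (6.6), the first term has mean $O(\Delta\tau^d/\Omega)=o(\Delta)$.

For $V>\hat V$ in $\mathcal V$, (6.6) and Lemma 2 give $\|\theta_{U(V)}\|^2\le CVq_V(\theta)\le C\varepsilon^2V(\tau+\Xi)$. The sets $U(V)$ with $\hat V<V<2V^\circ/\Omega$ cover $H_0\setminus H(\hat V)$. So the second term is at most $C\varepsilon^2V^\circ(\tau+\Xi)/\Omega$, which has mean $o(Q_\varepsilon)$.

On $E$ we have $V^\circ>\hat V$. Also $\log V^\circ\sim\log V_\varepsilon$. By (6.10) and Lemma 2, the third term is at most $(1+O(\eta))Q_\varepsilon+C\varepsilon^2V_*\Xi$.

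Hence, on $E$, the loss plus twice the penalty is at most $(1+O(\eta))Q_\varepsilon+X_1$, where $X_1\ge0$ and $\mathbb EX_1=o(Q_\varepsilon)$.

*Step 5: large $\hat V$.* Off $E$, use $\vartheta^{V^\circ}$. Now $V^\circ\le\Omega^2\hat V$, so its penalty is $O(\varepsilon^2V_*\tau^{5/8})=o(Q_\varepsilon)$. By (6.9), its unconditional risk is at most $(1+O(\eta))P_\varepsilon+o(Q_\varepsilon)$.

Its loss depends on the same data as $E$, so we also need concentration. Put $\bar R=\max(P_\varepsilon,Q_\varepsilon)$. By (6.8), the covariance of $\vartheta^{V^\circ}$ has norm at most $\varepsilon_1^2\Phi(\mu)$. In the critical zone, this is $O(P_\varepsilon/\tau)$ by (6.2) and (6.5). In the temporal zone, it is $O(P_\varepsilon)=o(Q_\varepsilon)$.

Any Gaussian vector $X$ satisfies $\operatorname{Var}\|X\|^2\le4\|\operatorname{Cov}X\|\,\mathbb E\|X\|^2$. So the loss has variance $o(\bar R^2)$. Hence, off $E$, the loss plus twice the penalty is at most $(1+O(\eta))P_\varepsilon+X_2$, where $X_2\ge0$ and $\mathbb EX_2=o(\bar R)$.

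By Steps 4 and 5, the minimum in Lemma 3 is always at most $(1+O(\eta))\bar R+2X_1+2X_2$. All bounds are uniform over $\mathcal B$. Taking expectations and letting $\eta\to0$ completes the proof. ∎

## 7. Toeplitz matrices and their scaling limit

**Reduction to (2.1).** The Toeplitz representation is that of Comte et al. (2017). With $z=(p-1/2)/(p+1/2)$, one has $1-z=(p+1/2)^{-1}$ and $\mathcal L\varphi_l(p)=(1-z)z^l$. Convolution with $g$ therefore acts on Laguerre coefficients as $T((1-z)^rv_0)$, where $v_0(z)=(p+1/2)^r\mathcal Lg(p)$.

By A1 and A2, $v_0$ is analytic in the disc, continuous on its closure and nonzero on the circle, with $v_0(1)=B$. It has finitely many zeros, placed symmetrically about the real axis. Write $v_0=\Theta v$, where $\Theta$ is the finite Blaschke product with these zeros and $\Theta(1)=1$.

The matrix $T(\Theta)$ is a real isometry of $\ell^2$. Applying its transpose to the observed coefficients gives (2.1). The component of the data orthogonal to its range is independent noise whose law does not involve $f$.

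**The limit operator.** Let

$$\mathcal I^re(t)=\frac1{\Gamma(r)}\int_0^t(t-t')^{r-1}e(t')\,dt'.$$

For real $L\ge1$, define the isometry $J:\ell^2\to L^2(0,\infty)$ by $Jx(t)=L^{1/2}x_{\lfloor Lt\rfloor}$.

**Lemma 5.** *The bound (2.2) holds. For fixed $K\ge1$, as $L\to\infty$,*

$$\big\|BL^{-r}J\,\Pi_{\lceil KL\rceil}G^{-1}J^*-\mathbf 1_{(0,K)}\mathcal I^r\big\|_F\to0.$$

**Proof.** The coefficients of $(1-z)^{-r}$ are $\pi_k=\Gamma(k+r)/(\Gamma(r)k!)\sim k^{r-1}/\Gamma(r)$. Those of $(1-z)^{1-r}$ are $O((k+1)^{r-2})$. Since $r>1/2$,

$$\|\Pi_nT((1-z)^{-r})\|_F=O(n^r),\qquad \|\Pi_nT((1-z)^{1-r})\|_F=o(n^r).$$

Also $T(ab)=T(a)T(b)$, and $\|T(b)\|\le\sup_{|z|<1}|b(z)|$. Taking $b=1/v$ gives (2.2).

The function $1/v-1/B$ is analytic in the disc, continuous on its closure, and zero at $1$. It is therefore a uniform limit of polynomials divisible by $1-z$. It follows that

$$\|\Pi_nG^{-1}-B^{-1}\Pi_nT((1-z)^{-r})\|_F=o(n^r).$$

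After this replacement, the scaled operator has kernel $L^{1-r}\pi_{\lfloor Lt\rfloor-\lfloor Lt'\rfloor}$ for $t<\lceil KL\rceil/L$, where $\pi_k=0$ for $k<0$. This converges almost everywhere to the kernel of $\mathbf 1_{(0,K)}\mathcal I^r$. It is supported in $[0,K+1]^2$ and dominated by $C(1+|t-t'|^{r-1})$, which is square integrable there. ∎

**The constants $\lambda$ and $\phi$.** If $(e_i)$ is Bessel in $L^2(0,\infty)$, then

$$\sum_i(\mathcal I^re_i)(t)^2\le\frac{t^{2r-1}}{(2r-1)\Gamma(r)^2}.\tag{7.1}$$

Each $h\in C_c^\infty(0,\infty)$ equals $\mathcal I^re$, where $\mathcal Le=p^r\mathcal Lh$ and $\|e\|=|h|_r$. Also, $\|h\|-\|t^{s_0}h\|\le\|(1-t^{s_0})_+h\|$ by the triangle inequality. Thus

$$\phi\le\frac1{(2r-1)\Gamma(r)^2}\int_0^1(1-t^{s_0})^2t^{2r-1}dt.\tag{7.2}$$

Similarly, $\|h\|^2-\|t^{s_0}h\|^2\le\int_0^1h^2$ gives $\lambda<\infty$. A function supported in $(0,1)$ shows that both constants are positive.

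The suprema in (3.2) do not change if we allow all $h$ in the Sobolev space $H^r(\mathbb R)$ that vanish for $t<0$ and have $t^{s_0}h\in L^2$. Indeed, cutting off at infinity, shifting to the right and mollifying approximates such an $h$ in all three norms.

**Lemma 6.** *Let $\gamma=0$.*

*(a) If $h\in C_c^\infty(0,\infty)$ and $x_l=L^{r-1/2}h(l/L)$, then as $L\to\infty$,*

$$L^{-r}\|x\|\to\|h\|,\qquad L^{-r-s_0}\|Dx\|\to\|t^{s_0}h\|,\qquad \|Gx\|\to|B|\,|h|_r.$$

*(b) As $L\to\infty$, $\Phi(L^{-s_0})\sim\phi B^{-2}L^{2r}$.*

*(c) For each $\eta>0$, there are $K\ge1$ and $C$ such that, for all $L\ge1$ and $e\in\ell^2$,*

$$\sum_{l<KL}\big(1-(l/L)^{2s_0}\big)(G^{-1}e)_l^2\le\big\{(\lambda B^{-2}+\eta)L^{2r}+C\big\}\|e\|^2.$$

**Proof.** The first two limits in (a) are limits of Riemann sums. Parseval's identity and Poisson summation give, for every $N$,

$$\|Gx\|^2=\frac1{2\pi}\int_{-\pi L}^{\pi L}\big|L(1-e^{-i\omega/L})\big|^{2r}\,|v(e^{-i\omega/L})|^2\,\big|\mathcal Lh(i\omega)+O(L^{-N})\big|^2d\omega.$$

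Dominated convergence gives the third limit.

By polarization, Gram matrices converge as well. Take a family $(h_i)$ from (3.2), discretize it as in (a), and multiply by $(1-\eta)/|B|$. For large $L$, the resulting family is allowed in Lemma 4. This proves the lower bound in (b).

For the upper bounds, we use the elementary inequality

$$\sqrt{a^2+c^2}-\sqrt{b^2+c'^2}\le(a-b)_+\qquad(a,b\ge0,\ c'\ge c\ge0).\tag{7.3}$$

Let $\phi_K$ and $\lambda_K$ be the suprema of the expressions in (3.2) over $h_i=\mathbf 1_{(0,K)}\mathcal I^re_i$, with $(e_i)$ Bessel in $L^2(0,\infty)$. For $\lambda_K$, the family has one element. We first show that

$$\limsup_{K\to\infty}\phi_K\le\phi,\qquad \limsup_{K\to\infty}\lambda_K\le\lambda.\tag{7.4}$$

Put $\delta=K^{-1/2}$ and $\chi(t)=\exp(\delta(1-t))$. Define $\bar h_i=\min(1,\chi)h_i$ and $\tilde h_i=\chi\,\mathcal I^re_i$.

Passing from $h_i$ to $\bar h_i$ removes mass only where $t^{s_0}\ge1$. This does not decrease either expression in (3.2); for the second one, use (7.3).

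The functions $\bar h_i$ and $\tilde h_i$ agree on $[1,K)$. On $(0,1)$, we have $\chi\to1$ uniformly. Moreover, $\int_K^\infty\chi^2t^Ndt\to0$ for every $N$. By (7.1), replacing $\bar h_i$ by $\tilde h_i$ therefore changes the first expression, and the square root of the second, by $o(1)$ uniformly over the families.

Finally,

$$\mathcal L(\chi\,\mathcal I^re)(i\omega)=\exp(\delta)\,(\delta+i\omega)^{-r}\mathcal Le(\delta+i\omega).$$

So $|\chi\,\mathcal I^re|_r\le\exp(\delta)\|e\|$, and the family $(\exp(-\delta)\tilde h_i)$ is Bessel for $|\cdot|_r$. This proves (7.4).

Now fix $K\ge1$, and put $u=L^{-s_0}$ and $n=\lceil KL\rceil$. Let $(x_i)$ be as in Lemma 4, and set $e_i=Gx_i$. Since $ub_l\ge1$ for $l\ge n$, inequality (7.3) gives

$$(\|x_i\|-u\|Dx_i\|)_+\le\big(\|\Pi_nG^{-1}e_i\|-u\|D\Pi_nG^{-1}e_i\|\big)_+.$$

Under $J$, the operator $uD$ becomes multiplication by a function that tends to $t^{s_0}$ uniformly on $[0,K+1]$. The family $(Je_i)$ is Bessel. Lemma 5 and the triangle inequality in the index $i$ give

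$$|B|L^{-r}\Big(\sum_i(\|x_i\|-u\|Dx_i\|)_+^2\Big)^{1/2}\le\phi_K^{1/2}+o(1),$$

uniformly over the families. Lemma 4 and (7.4) complete (b).

For (c), choose $K$ with $\lambda_KB^{-2}<\lambda B^{-2}+\eta$. By Lemma 5, the left side is at most $(\lambda_K+o(1))B^{-2}L^{2r}\|e\|^2$ as $L\to\infty$. For bounded $L$, it is at most $C\|e\|^2$ by (2.2). ∎
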